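\documentclass[a4paper]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\eps{\varepsilon}
\newcommand\B{{\mathcal B}}
\newcommand\F{{\mathcal F}}
\DeclareMathOperator{\cl}{\mathsf{cl}}

\title{A short proof of the sticky polymatroid conjecture for at most five
elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a computer-generated list of extremal polymatroids, Csirmaz showed that
a polymatroid on at most five elements is sticky exactly when all pairs of
its flats are modular. We give a short proof by hand. As in the original, the
main step finds a non-principal modular cut whenever some pair of flats is
not modular. An example shows that this step fails on six elements.
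\end{abstract}

\section{Introduction}

Call a polymatroid \emph{sticky} when every two extensions of it can be
amalgamated. Modularity of all pairs of flats is sufficient for this, and
according to the \emph{sticky polymatroid conjecture} it is necessary as
well. The question was raised for matroids by Poljak and Turz\'\i k
\cite{poljak-turzik}. After work of Bachem and Kern \cite{bachem} and of
Bonin \cite{bonin}, Hochst\"attler and Wilhelmi \cite{hoch-wilhelmi} proved
that all modular cuts of a sticky matroid are principal, and Csirmaz
\cite{convolution} extended this to polymatroids. A proof of the matroid
conjecture has been announced by Shin \cite{shin}. For polymatroids, Csirmaz
\cite{five} obtained the following result.

\begin{theorem}\label{thm:main}
If a polymatroid on at most five elements has a non-modular pair of flats,
then one of its modular cuts is non-principal. Consequently, a polymatroid on
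at most five elements is sticky if and only if all pairs of its flats are
modular.
\end{theorem}

The only proof known to us, that of \cite{five}, starts from the list of the
117983 extremal rays of the cone of polymatroids on five elements. Their 1320
isomorphism classes are sieved down to 17, and these are checked to be
linearly representable. In this note the modular cut is constructed directly
from submodularity. The size of the ground set is used only once: there is
no room in it for six disjoint non-empty sets.

The model for the construction is a classical one. In a rank-4 matroid whose
hyperplanes are pairwise modular, the \emph{bundle condition} allows one to
complete two disjoint coplanar lines to a bundle of lines, and the bundle
defines a new point; see Kahn \cite{kahn}, Bachem and Kern \cite{bachem}, and
especially \cite[Lemma 3 and Theorem 10]{hoch-wilhelmi}. What we add is a
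substitute for coplanar lines in polymatroids, and a proof that it satisfies
the bundle condition on at most five elements. The preliminary contraction
step is taken from \cite{five}.

We also give a six-element polymatroid which has a non-modular pair of flats
and only principal modular cuts. Thus the first sentence of
Theorem~\ref{thm:main} is sharp. This answers the polymatroid version of a
question in \cite[Section 8]{convolution}. We do not decide whether the
example is sticky.

\smallskip

Sets are finite throughout. We write $AB$ for $A\cup B$, and do not
distinguish an element from its singleton.

Section~\ref{sec:definitions} fixes the terminology.
Section~\ref{sec:parallel} introduces parallel flats and prisms, and
Section~\ref{sec:lemmas} proves two lemmas about them.
Section~\ref{sec:final} contains the proof of Theorem~\ref{thm:main} and the
example. The two general facts which link modular cuts to stickiness are
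quoted in \cite{five}; for completeness we prove them in the Appendix.

\section{Definitions}\label{sec:definitions}

A \emph{polymatroid} $(f,M)$ consists of a ground set $M$ and a monotone,
submodular, real \emph{rank function} $f$ on its subsets with
$f(\emptyset)=0$. The pair $(X,Y)$ is \emph{modular} if
$f(X)+f(Y)=f(XY)+f(X\cap Y)$.

\subsection{Flats and modular cuts}

The \emph{closure} of $A$ is $\cl(A)=\{x\in M: f(xA)=f(A)\}$, and $A$ is a
\emph{flat} if $\cl(A)=A$. Intersections of flats are flats, and $\cl(A)$ is
the least flat containing $A$.

A \emph{modular cut} is a non-empty family $\F$ of flats which contains all
flats above any of its members, and the intersection of any modular pair of
its members. It is \emph{principal} if the intersection of all members of
$\F$ belongs to $\F$.

\subsection{Separation}

For arbitrary subsets we use the information-theoretic notation
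\begin{align*}
 I(A;B) &= f(A)+f(B)-f(AB),\\
 I(A;B|C) &= f(AC)+f(BC)-f(ABC)-f(C).
\end{align*}
Both quantities are non-negative, and are symmetric and increasing in $A$
and $B$. They satisfy the chain rule
$$
   I(A;BC)=I(A;C)+I(A;B|C).
$$
We say that $C$ \emph{separates} $X$ and $Y$ if $I(X;Y|C)=0$. In particular,
$(X,Y)$ is a modular pair exactly when $X\cap Y$ separates $X$ and $Y$. The
next facts are standard.

\begin{proposition}\label{prop:sep}
Suppose $C$ separates $X$ and $Y$.

\textup{(i)} If $A\subseteq X$ and $B\subseteq Y$, then both $I(A;C)$ and
$I(B;C)$ are at least $I(A;B)$.

\textup{(ii)} $\cl(XC)\cap\cl(YC)=\cl(C)$.
\end{proposition}
\begin{proof}
(i) As $I(A;B|C)=0$, we have $I(A;B)\le I(A;BC)=I(A;C)$. The other inequality
is symmetric.

(ii) If $z$ is in both closures on the left, then
$$
  f(zC)-f(C)=I(z;z|C)\le I(zX;zY|C),
$$
and the last term equals $I(X;Y|C)=0$. The reverse inclusion is clear.
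\end{proof}

\subsection{Extensions}

An \emph{extension} of $(f,M)$ is a polymatroid on a superset of $M$ whose
rank function restricts to $f$. An \emph{amalgam} of two extensions
$(f_1,M_1)$ and $(f_2,M_2)$ with $M_1\cap M_2=M$ is a common extension of
them on $M_1M_2$. Stickiness means that an amalgam always exists. The
following known facts hold on ground sets of any size.

\begin{proposition}[{see \cite[Section 11.4]{oxley} and
\cite[Theorem 2]{convolution}}]\label{prop:known}
\textup{(i)} If all pairs of flats of a polymatroid are modular, then it is
sticky.

\textup{(ii)} All modular cuts of a sticky polymatroid are principal.
\end{proposition}

The second sentence of Theorem~\ref{thm:main} therefore follows from the
first.

\section{Parallel flats}\label{sec:parallel}

Call a polymatroid \emph{reduced} if $\emptyset$ is a flat, some pair of
flats is non-modular, and every pair of intersecting flats is modular.

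\begin{claim}\label{claim:reduce}
It suffices to prove the first sentence of Theorem~\ref{thm:main} for reduced
polymatroids.
\end{claim}
\begin{proof}
Choose a non-modular pair of flats whose intersection $S$ is maximal, and
consider the contraction $X\mapsto f(XS)-f(S)$ on $M{-}S$. The map
$X\mapsto XS$ identifies its flats with the flats of $f$ containing $S$, and
modular pairs correspond to modular pairs. So the contraction is reduced, and
the map takes a non-principal modular cut to a non-principal modular cut.
\end{proof}

In this section and the next $(f,M)$ is reduced, and
$$
   \delta=\max\{I(X;Y): X,Y \text{ are disjoint flats}\}.
$$
Then $\delta>0$, and its maximality is a source of separating sets.

\begin{claim}\label{claim:max}
If $X$ and $Y$ are disjoint flats, $C\subseteq Y$, and $I(X;C)\ge\delta$,
then $C$ separates $X$ and $Y$.
\end{claim}
\begin{proof}
$I(X;Y|C)=I(X;Y)-I(X;C)\le 0$.
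\end{proof}

Two disjoint flats $A$ and $B$ are \emph{parallel}, written $A\parallel B$,
if $I(A;B)=\delta$, and this value drops whenever $A$ or $B$ is replaced by a
flat properly contained in it. Parallel pairs exist by finiteness, and their
members are non-empty. They behave like parallel lines in an affine space.

\begin{claim}\label{claim:parallel}
Suppose $A\parallel B$, and the flat $Y$ contains $B$ but does not contain
$A$. Then $A\cap Y=\emptyset$, and $I(A';Y)<\delta$ for every flat
$A'\subsetneq A$.
\end{claim}
\begin{proof}
If $A\cap Y$ were non-empty, it would separate $A$ and $Y$, as the
polymatroid is reduced. Proposition~\ref{prop:sep} would give
$I(A\cap Y;B)\ge\delta$, contrary to $A\parallel B$. So $A$ and $Y$ are
disjoint, and $B$ separates them by Claim~\ref{claim:max}. Hence
$I(A';Y)\le I(A';B)<\delta$.
\end{proof}

A triple $(A,B,C)$ of pairwise parallel flats is a \emph{prism} if
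$C\not\subseteq\cl(AB)$. By Claim~\ref{claim:parallel}, $C$ is then disjoint
from $\cl(AB)$.

\begin{claim}\label{claim:prism}
If $(A,B,C)$ is a prism, then
$$
   \cl(AC)\cap\cl(BC)=C,
$$
and the three flats form a prism in any order.
\end{claim}
\begin{proof}
By Claim~\ref{claim:max}, $A$ separates $C$ and $\cl(AB)$, so $I(B;C|A)=0$.
Since the flats are pairwise parallel, both $I(B;C|A)$ and $I(A;B|C)$ equal
$$
   f(A)+f(B)+f(C)-f(ABC)-2\delta.
$$
Thus $C$ separates $A$ and $B$, and Proposition~\ref{prop:sep} gives the
stated equality. That equality implies $A\not\subseteq\cl(BC)$ and
$B\not\subseteq\cl(AC)$.
\end{proof}

\section{Main lemmas}\label{sec:lemmas}

The first lemma finds a prism whenever the flats containing one of two
parallel flats fail to form a modular cut.

\begin{lemma}\label{lemma:third}
Let $A\parallel B$, and let $X\supseteq A$, $Y\supseteq B$ be a modular pair
of flats. If $X\cap Y$ contains neither $A$ nor $B$, then there is a prism
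$(A,B,D)$ with $D\subseteq X\cap Y$.
\end{lemma}
\begin{proof}
By Claim~\ref{claim:parallel}, $A\cap Y=B\cap X=\emptyset$. As $X\cap Y$
separates $X$ and $Y$, we have $I(A;X\cap Y)\ge I(A;B)=\delta$. Take a
minimal flat $D\subseteq X\cap Y$ for which at least one of $I(A;D)$ and
$I(B;D)$ reaches $\delta$; by symmetry let it be the first. By
Claim~\ref{claim:max}, $D$ separates $A$ and $Y$, so $I(B;D)\ge I(A;B)$.
Since $D$ is disjoint from $A$ and $B$, we get $I(A;D)=I(B;D)=\delta$.

Both values drop when $D$ is made smaller, by the choice of $D$. They also
drop when $A$, respectively $B$, is made smaller, by
Claim~\ref{claim:parallel} applied to $Y\supseteq D$ and to $X\supseteq D$.
So $D$ is parallel to both $A$ and $B$. Finally, $\cl(AD)\subseteq X$ does
not contain $B$, thus the three flats form a prism.
\end{proof}

The second lemma is the analogue of the bundle condition.

\begin{lemma}\label{lemma:bundle}
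Suppose $|M|\le5$. If $(A,B,C)$ and $(A,B,D)$ are prisms and $C\ne D$, then
$C\parallel D$.
\end{lemma}
\begin{proof}
If $C$ meets $D$, then by Claim~\ref{claim:parallel} it lies in
$\cl(AD)\cap\cl(BD)=D$, and likewise $D\subseteq C$. Therefore $C$ and $D$
are disjoint. In particular, one of $\cl(AD)$ and $\cl(BD)$ does not contain
$C$, so Claim~\ref{claim:parallel} gives $I(C';D)<\delta$ for all flats
$C'\subsetneq C$. The same holds with $C$ and $D$ exchanged. It remains to
prove $I(C;D)\ge\delta$.

Consider the flats
$$
   E=\cl(AC)\cap\cl(BD),\quad E'=\cl(BC)\cap\cl(AD).
$$
Both are disjoint from $A$ and $B$, and $E\cap E'=C\cap D=\emptyset$ by
Claim~\ref{claim:prism}. So the six sets
$$
   A,\quad B,\quad C,\quad D,\quad E{-}CD,\quad E'{-}CD
$$
are pairwise disjoint, and one of the last two must be empty. Exchanging $A$
and $B$ if necessary, assume $E\subseteq CD$. Exchanging $(A,C)$ and $(B,D)$
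leaves $E$ unchanged, so we may further assume that $E$ is empty or meets
$D$.

If $E$ is empty, then $D$ separates $\cl(AC)$ and $\cl(BD)$ by
Claim~\ref{claim:max}, since $I(\cl(AC);D)\ge I(A;D)=\delta$.

If $E$ meets $D$, then $D\subseteq\cl(AC)$ by Claim~\ref{claim:parallel}. Now
$D$ separates the disjoint flats $B$ and $\cl(AC)$ by Claim~\ref{claim:max},
since $I(B;D)=\delta$.

In either case Proposition~\ref{prop:sep} gives $I(C;D)\ge I(C;B)=\delta$.
\end{proof}

\section{Polymatroids on small ground sets}\label{sec:final}

\subsection{Polymatroids on at most five elements}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{claim:reduce} we may assume that the polymatroid is reduced.
Among the families of two or more pairwise parallel flats choose $\B$ so that
its union has the largest rank and, subject to this, it has the most members.
Let $\F$ consist of the flats which contain a member of $\B$. It is closed
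upwards and has two disjoint members, while $\emptyset\notin\F$. So it is a
non-principal modular cut, provided that it is closed under intersections of
modular pairs.

Suppose $X,Y\in\F$ is a modular pair and $X\cap Y\notin\F$. Pick members
$A\subseteq X$ and $B\subseteq Y$ of $\B$; they are necessarily different.
Lemma~\ref{lemma:third} gives a prism $(A,B,D)$ with $D\subseteq X\cap Y$,
thus $D\notin\B$. We show that $D$ is parallel to all members of $\B$, which
contradicts the choice of $\B$.

The union of $\B$ has rank at least $f(ABD)>f(AB)$, so some $C\in\B$ is not
contained in $\cl(AB)$. Then $(A,B,C)$ is a prism, and $C\parallel D$ by
Lemma~\ref{lemma:bundle}. As $D$ is not contained in
$C=\cl(AC)\cap\cl(BC)$, we may assume by symmetry that
$D\not\subseteq\cl(AC)$. Thus both $(A,B,D)$ and $(A,C,D)$ are prisms.

Now let $P\in\B$ be different from $A$. It is not contained in
$A=\cl(AB)\cap\cl(AC)$, so $(A,B,P)$ or $(A,C,P)$ is a prism. In both cases
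$P\parallel D$ by Lemma~\ref{lemma:bundle}. This proves the first sentence of
the theorem, and Proposition~\ref{prop:known} gives the second.
\end{proof}

\subsection{A polymatroid on six elements}

\begin{proposition}
There is a polymatroid on six elements which has a non-modular pair of flats,
and all of whose modular cuts are principal.
\end{proposition}
\begin{proof}
Let $M=abcduv$, and call the five sets
$$
    uv,\quad abu,\quad cdu,\quad acv,\quad bdv
$$
\emph{planes}. Any two planes have exactly one common element. Give rank 2 to
the singletons, rank 3 to the larger subsets of planes, and rank 4 to all
other non-empty sets. This function is monotone. To check submodularity, let
$X$ and $Y$ be incomparable. If they are disjoint, then $f(X)+f(Y)\ge4$, and
if they share a single element, then $f(X)+f(Y)\ge6$. Otherwise one of them
has rank 4, or they lie in the same plane. The inequality holds in each case.

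The flats are $\emptyset$, the singletons, the planes, and $M$; each is an
intersection of (zero or more) planes. Any two planes form a modular pair,
and so do $a$ and $d$, while $u$ and $v$ do not.

Let $\F$ be a modular cut. The intersection $S$ of its members is the
intersection of the planes in $\F$. If $S\ne\emptyset$, then at most two of
these planes are needed, so $S\in\F$. If $S=\emptyset$, then $\F$ contains a
plane avoiding $u$, another avoiding $v$, and a third plane. Two of the three
meet in $u$ or in $v$, hence $uv\in\F$. Intersecting $uv$ with the first two
planes shows that both $u$ and $v$ are in $\F$. Then $\F$ contains all
planes, thus $a$ and $d$, and thus $\emptyset$.
\end{proof}

\appendix[Proof of Proposition~\ref{prop:known}]

(i) This is the usual amalgam construction for matroids \cite{oxley}. Given
the extensions $(f_1,M_1)$ and $(f_2,M_2)$, write $X_i=X\cap M_i$ and put
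$$
   g(X)=\min_F\,\{f_1(X_1F)+f_2(X_2F)-f(F)\},
$$
where $F$ runs over the flats of $f$ containing $X\cap M$. This function is
monotone. For $X\subseteq M_i$ the expression equals $f_i(XF)$, and
$F=\cl(X\cap M)$ shows that $g(X)=f_i(X)$. If $F$ and $F'$ attain the minimum
for $X$ and $X'$, use $\cl(FF')$ for $XX'$ and $F\cap F'$ for $X\cap X'$.
The submodularity of $f_1$ and $f_2$, together with the modularity of
$(F,F')$, then gives the submodularity of $g$.

\smallskip

(ii) As in \cite{bachem,bonin,hoch-wilhelmi,convolution}, one extension adds
a common point to two flats, and another forbids such a point. Let $\F$ be a
non-principal modular cut, and take $A,B\in\F$ with $S=A\cap B\notin\F$. Fix
$\eps>0$ so that $2\eps$ is below all positive values of $I(X;Y|Z)$. These
values include the positive differences $f(X)-f(Z)$ with $Z\subseteq X$.

Submodularity can be checked on pairs of elements. Hence a function $g$ which
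extends $f$ to the sets $XJ$, where $X\subseteq M$ and $J$ is a set of new
elements, is a polymatroid if

(a) for fixed $J$ it is monotone and submodular in $X$, and

(b) the increment caused by adding a further new element to $XJ$ is
non-negative, and does not grow with $X$ or $J$.

The first extension, taken from \cite{five}, has one new element $x$. Put
$f_1(xX)=f(X)$ if $\cl(X)\in\F$, and $f_1(xX)=f(X)+\eps$ otherwise. Then (b)
is clear. The value $f_1(xX)$ depends only on $\cl(X)$ and is monotone by the
choice of $\eps$, so its submodularity needs checking only for flats. The
added terms can spoil it, by $\eps$, only for two members of $\F$ whose
intersection is not in $\F$. Such a pair is non-modular, and has slack larger
than $\eps$.

For the second extension let $h(X)\in\{0,1,2\}$ count those of $A$ and $B$
which do not contain $X$. This function is monotone and submodular. It
depends only on $\cl(X)$, so $p=f-\eps h$ is monotone. Fix a positive integer
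$n\ge f(M)/\eps$, a set $N$ of $n+1$ new elements other than $x$, and let
$T=f(M)+2\eps$. Define
\begin{align*}
  f_2(XJ)&=f(X)+|J|\,\bigl(T-p(X)/n\bigr)\quad\text{for } J\subsetneq N,\\
  f_2(XN)&=(n+1)T-f(S)/n.
\end{align*}
For fixed $J$ this is a constant plus a non-negative combination of $f$ and
$h$, which gives (a). In particular, $f_2(XJ)=nT+\eps h(X)$ when $|J|=n$. The
increment in (b) is $T-p(X)/n$ for $|J|<n$, and is $T-f(S)/n-\eps h(X)\ge0$
for $|J|=n$. Neither grows with $X$, and the second is at most the first: if
$X\subseteq S$ then $p(X)\le f(S)$, and otherwise
$p(X)\le f(M)\le n\eps h(X)$. So (b) holds.

Suppose $f_1$ and $f_2$ have an amalgam, and take closures in it. Then $x$ is
in $\cl(A)$ and in $\cl(B)$, but not in $\cl(S)$. As $A$ and $B$ are
incomparable, each $n$-element $J\subseteq N$ satisfies
$I(A;B|J)=\eps(1+1-2-0)=0$. By Proposition~\ref{prop:sep},
$x\in\cl(J)\subseteq\cl(SJ)$ for these $J$. Moreover,
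$$
   f_2(SJ)=f(S)+|J|\,\bigl(T-f(S)/n\bigr)
$$
for all $J\subseteq N$, so any two sets of the form $SJ$ are a modular pair.
By Proposition~\ref{prop:sep} again, the sets $J$ with $x\in\cl(SJ)$ are
closed under intersection. The $n$-element subsets of $N$ have empty
intersection, so $x\in\cl(S)$, a contradiction. \qed

\end{document}
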